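# Performance Limits of Manifold Learning under Covering Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local tangent space alignment and related algorithms estimate tangent spaces on small overlapping patches and assemble them into global coordinates. We determine the best accuracy that any algorithm can guarantee under local conditions alone: the patches are nondegenerate, have radius at most $\tau$ and form a connected covering, and the errors are at most $\sigma$. Let $d\ge2$ be the intrinsic dimension, $\beta\ge2$ the Hölder smoothness of the unknown isometric mapping, and $t$ a bound on $\sigma/\tau+\tau$. In ambient dimension at least $d(d+1)$, the minimax error has exact order $1$ if $\beta<d$, $(\log 1/t)^{-(d+1)}$ if $\beta=d$, and $t^{(\beta-d)/(\beta-1)}$ if $\beta>d$. Likewise, the latent coordinates are identifiable for every sampling density with connected support if and only if $\beta\ge d$. Bounded curvature therefore suffices for surfaces and in no higher dimension. A polynomial-time algorithm attains the optimal rate for $\beta>d$, and is within one logarithm of it for $\beta=d$.

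*Key words:* manifold learning, dimension reduction, local tangent space alignment (LTSA), minimax rate, identifiability, Morse–Sard theorem

## 1 Introduction

Many manifold learning algorithms rest on one premise: if every small patch of the data is flattened accurately, and the patches overlap, then the whole data set can be flattened accurately. The premise is attractive because it asks nothing of the global shape of the data. This paper determines when it is true.

The model is $y_i=f(x_i)+\varepsilon_i$, where $x_i\in\mathbb R^d$ is unknown and $f$ is an unknown local isometry. Huo and Smith (2006) analyzed LTSA (Zhang and Zha, 2004) in this model without assuming a sampling distribution. They required a covering of the sample by nondegenerate patches of radius at most $\tau$, and errors bounded by $\sigma$. They proved that the error on each patch is $O(\sigma/\tau+\tau)$.

Their global bound is this local error divided by $\ell_{\min}$, the $(d+2)$nd smallest eigenvalue of the ideal alignment matrix. Their Condition 3.8 postulates that the quotient tends to zero. This is a severe requirement. For patches of bounded size spread evenly over a cube, testing the matrix on a quadratic function already gives $\ell_{\min}=O(\tau^4)$.

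Two questions from their Section 2.1 are thus left open: whether the model is well defined, and how regular $f$ has to be. We answer both, with no assumption on $\ell_{\min}$ and for all algorithms at once. Suppose that $f$ has smoothness $\beta$, where $\beta=2$ means bounded Hessians, and that $\sigma/\tau+\tau\le t$. Our main result (Theorem 3.6) is that, in ambient dimension at least $d(d+1)$, the smallest worst-case error is within constant factors of

$$
\Phi(t)=\begin{cases}1,&\beta<d,\\[2pt] (\log 1/t)^{-(d+1)},&\beta=d,\\[2pt] t^{(\beta-d)/(\beta-1)},&\beta>d.\end{cases}\tag{1.1}
$$

There are three consequences.

- For surfaces with bounded curvature, $\tau\to0$ and $\sigma/\tau\to0$ do suffice. Every connected sample can be unrolled, whatever its shape. The exact worst-case rate is $(\log 1/t)^{-3}$.
- For $d\ge3$, bounded curvature does not suffice for any algorithm. This remains so with no noise, $k$-nearest-neighbor patches and $\ell_{\min}>0$. Even the exact distribution of the observations may fail to determine the coordinates (Theorem 3.7).
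- The premise is restored precisely when the smoothness reaches the intrinsic dimension, and an efficient algorithm is then consistent.

Earlier minimax results assume a sample that is dense in a regular domain (Arias-Castro and Chau, 2020). Bounded curvature is then enough in every dimension, so the transition in (1.1) does not appear.

Section 2 states the problem and defines two estimators. Section 3 contains the results, and Section 4 describes the samples that attain the lower bound. Sections 5 and 6 give a discussion and a conclusion. Proofs are in the Appendix.

## 2 Problem Statement and Illustration

We give the model in Section 2.1 and an informal account of the threshold in Section 2.2. Sections 2.3–2.5 specify the assumptions and the measures of error. The estimators are defined in Section 2.6.

### 2.1 Model

Fix an integer $d\ge2$ and a real number $\beta\ge2$, and put $m=\lceil\beta\rceil-1$. Let $B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$. We observe

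$$
y_i=f(x_i)+\varepsilon_i\in\mathbb R^D,\qquad x_i\in B_1,\quad i=1,\dots,n.\tag{2.1}
$$

The points and the errors are deterministic. We write $J_f$ for the Jacobian of $f$ and $\Pi_f=J_fJ_f^T$.

The letters $c$ and $C$, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on $d,D,\beta$ and the constants $C_1,C_2,C_3$ below. The number $t$ is always smaller than such a constant.

### 2.2 An Illustration

Picture the sample as a chain of links of size $\delta$. A curved manifold can be raised by $\delta^\beta$ between two layers of sample points. This moves no observation and is compatible with smoothness $\beta$. It changes lengths by a relative amount $\delta^\beta$, enough to turn one link against the next by that angle. A ball has room for $\delta^{-d}$ links, so the hidden angles might add up to $\delta^{\beta-d}$.

However, links far apart along the chain may be close in space, and the manifold between them must remain flat. The logarithm in (1.1) is the cost of keeping them apart. This picture is only a guide and is not used in the proofs.

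### 2.3 Regularity of the Mapping

The space $C^\beta$ consists of functions with $m$ bounded derivatives, the last being Hölder of exponent $\beta-m\in(0,1]$. In particular, $\beta=2$ means a Lipschitz Jacobian.

**Condition 2.1 (Regular Local Isometry)** *The mapping $f:B_2\to\mathbb R^D$ satisfies $J_f^TJ_f=I_d$ and $|f(x)-f(x')|\ge|x-x'|/2$. Its derivatives of orders $2,\dots,m$, and the Hölder constant of its $m$th derivative, are at most $C_1$.*

Here $C_1>0$ is arbitrary. We denote this class by $\mathcal F_\beta$. The lower bound on distances excludes short circuits, so they play no part in our negative results.

### 2.4 Covering Conditions

Index sets $P_i\ni i$, called patches, are supplied with the data.

**Condition 2.2 (Covering)** *For each $i$, the points $x_j$, $j\in P_i$, lie within distance $\tau$ of $x_i$, and their empirical covariance is at least $(C_2\tau)^2I_d$. The graph that joins each $i$ to the members of $P_i$ is connected.*

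**Condition 2.3 (Local Error)** *We have $|\varepsilon_i|\le\sigma$ for all $i$, and $\sigma/\tau+\tau\le t$.*

**Condition 2.4 (Spread)** *The empirical covariance of the whole sample is at least $C_3^2I_d$.*

Apart from connectivity, Conditions 2.2 and 2.3 correspond to Conditions 3.2, 3.4 and 3.5 of Huo and Smith. Condition 2.4 serves to compare the two measures of error below. An *instance* is a choice of $n,f,(x_i),(\varepsilon_i),(P_i),\sigma,\tau$ that satisfies Conditions 2.1–2.4.

### 2.5 Measures of Error

For a configuration $X=(x_i)$ and an estimate $\tilde X=(\tilde x_i)$, put

$$
\operatorname{err}(\tilde X,X)=\min_T\max_i|\tilde x_i-Tx_i|,
$$

where $T$ ranges over rigid motions, including reflections.

Let $\mathcal R(X)\subset\mathbb R^n$ be the column space of the centered $n\times d$ coordinate matrix. The subspace distance $\|\sin(\mathcal R(\tilde X),\mathcal R(X))\|_2$ is the norm of the difference of the two orthogonal projections. It ignores all invertible affine changes of coordinates. When small, it is equivalent to the tangent used by Huo and Smith.

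After alignment, the two centered matrices differ by at most $\sqrt n\operatorname{err}$ in norm. The true one has smallest singular value at least $\sqrt n\,C_3$. Hence

$$
\|\sin(\mathcal R(\tilde X),\mathcal R(X))\|_2\le\operatorname{err}(\tilde X,X)/C_3.\tag{2.2}
$$

We prove upper bounds for err and lower bounds for the subspace distance.

### 2.6 Two Estimators

#### 2.6.1 Constrained Fit

This estimator returns the configuration of any instance that has the given observations and patches. We make no claim that it can be computed efficiently.

#### 2.6.2 Chained Alignment

This algorithm uses the data and $d,\beta,t$. Put

$$h=t^{1/(\beta-1)},\qquad\text{so that}\quad t\le h\quad\text{and}\quad t^2\le h^\beta .$$

A *scale* is a number $\ell\in\{h,2h,4h,\dots\}$ with $\ell\le h^{1/3}$.

**(1) Tangent spaces.** Let $U_i\in\mathbb R^{D\times d}$ hold the $d$ leading left singular vectors of the centered matrix of the $y_j$, $j\in P_i$. Put $z_{ij}=U_i^T(y_j-y_i)$.

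**(2) Extrapolation.** Fix $i$ and a scale $\ell$. For a polynomial map $p:\mathbb R^d\to\mathbb R^D$ of degree at most $m$, consider the largest absolute value among its coefficients and the entries of

$$
\frac{p(z_{ij})-(y_j-y_i)}{\ell^{\beta}},\qquad \frac{Dp(z_{ij})-U_j(U_i^TU_j)^{-1}}{\ell^{\beta-1}},\qquad |y_j-y_i|\le\ell.\tag{2.3}
$$

Let $p_{i,\ell}$ minimize this quantity. For a real polynomial $p$ of degree at most $m$, let $\|p\|_{i,\ell}$ be the same maximum with the two subtracted data terms omitted. Define the *leverage*

$$
\lambda_{i,\ell}(z)=1+\max_{\|p\|_{i,\ell}\le1}\max\Big\{\frac{|p(z)|}{\ell^\beta},\frac{|\nabla p(z)|_\infty}{\ell^{\beta-1}}\Big\}.
$$

Both the fit and the leverage are computed by linear programming.

**(3) Stations.** A *station* is a triple $(q,U,\eta)$ consisting of a point, an orthonormal $d$-frame and an accuracy. Each observation gives a data station $(y_i,U_i,t)$. Each $i$, each scale $\ell$ and each $z\in t\mathbb Z^d\cap B_\ell$ gives a further station. It has $q=y_i+p_{i,\ell}(z)$, a frame whose span contains the range of $Dp_{i,\ell}(z)$, and $\eta=\lambda_{i,\ell}(z)\ell^{\beta-1}$.

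**(4) Alignment.** Give each pair of stations $a,b$ the cost $(|q_a-q_b|+\eta_a+\eta_b)^2$. Compute a tree of cheapest paths from the first data station. At the root, set $\tilde x=0$ and $V=U_1$. Along a tree edge from $a$ to $b$, set

$$
\tilde x_b=\tilde x_a+V_a^T(q_b-q_a),\qquad V_b=U_bO,
$$

where $O$ is an orthogonal polar factor of $U_b^TV_a$. Return the coordinates of the data stations, together with $\Lambda$, the largest cost of a tree path to a data station.

Conditions 2.2–2.4 imply $n\ge c/t$. For fixed $d$ and $\beta$, the running time is therefore polynomial in $n$ and $D$.

## 3 Performance Analysis

Section 3.1 bounds the error of the local fits. Section 3.2 determines how far local errors can accumulate.

### 3.1 Local Coordinates

The first statement is a version of the local bound of Huo and Smith.

**Lemma 3.1** *In every instance,*

$$
|y_i-f(x_i)|\le t^2,\qquad\|U_iU_i^T-\Pi_f(x_i)\|\le Ct.\tag{3.1}
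$$

Our upper bounds on err use only three facts: $f\in\mathcal F_\beta$, the inequalities (3.1), and that the sample is connected by steps of length at most $t$.

**Theorem 3.2** *The map $\zeta_i(x)=U_i^T(f(x)-y_i)$ is $2$-bi-Lipschitz on a ball of fixed radius about $x_i$. Its inverse $\xi_i$ is defined on a fixed ball $B_{r_0}$. For every scale $\ell$ and every $z\in B_\ell$,*

$$
\begin{aligned}
|y_i+p_{i,\ell}(z)-f(\xi_i(z))|&\le C\lambda_{i,\ell}(z)\,\ell^\beta,\\
\|Dp_{i,\ell}(z)-D(f\circ\xi_i)(z)\|&\le C\lambda_{i,\ell}(z)\,\ell^{\beta-1}.
\end{aligned}\tag{3.2}
$$

Both statements are proved in Appendix A.2.

### 3.2 Global Alignment

**Theorem 3.3** *For all $d$ and $\beta$, chained alignment satisfies $\operatorname{err}(\tilde X,X)\le C\Lambda$. In every instance,*

$$
\Lambda\le Ct^{(\beta-d)/(\beta-1)}\ \text{ if }\beta>d,\qquad \Lambda\le C(\log1/t)^{-d}\ \text{ if }\beta=d.
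$$

The proof is in Appendices A.3 and A.4. Unlike $\ell_{\min}$, the number $\Lambda$ is computed from the data. It bounds the error on the sample at hand even when $\beta<d$.

At the critical smoothness, the constrained fit gains one more logarithm.

**Theorem 3.4** *If two instances have the same observations and patches, their configurations satisfy $\operatorname{err}(X',X)\le C\Phi(t)$.*

The proof is in Appendix A.5. The next theorem shows that this bound is attained.

**Theorem 3.5** *Let $D\ge d(d+1)$, and let $C_2,C_3$ be smaller than a constant depending on $d$ and $\beta$. For every small $t$, there are two instances with the same observations and patches such that*

$$\|\sin(\mathcal R(X'),\mathcal R(X))\|_2\ge c\,\Phi(t).$$

*The patches are the $k$ nearest neighbors of the observations, with $k$ depending only on $d$. Each observation lies in boundedly many patches, and $\ell_{\min}>0$. If $\beta\le d$, both instances are noiseless.*

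The construction is in Section 4, and the proof is in Appendices A.6 and A.7.

Let $R(t)$ be the infimum, over all algorithms, of the supremum of the error over all instances.

**Theorem 3.6 (Main Theorem)** *Under the assumptions of Theorem 3.5, and for either measure of error,*

$$c\,\Phi(t)\le R(t)\le C\,\Phi(t).$$

*In particular, a uniformly consistent algorithm exists if and only if $\beta\ge d$. The upper bound holds for all $D,C_2,C_3$.*

The upper bound is Theorem 3.4 applied to the constrained fit. For the lower bound, an algorithm gives the same output on the two instances of Theorem 3.5, and the triangle inequality applies. Inequality (2.2) transfers each bound to the other measure of error.

The same threshold decides whether the model is well defined.

**Theorem 3.7 (Identifiability)** *Let $D\ge d(d+1)$. The following statement holds if and only if $\beta\ge d$.*

*Whenever $f,g\in\mathcal F_\beta$, $x$ and $x'$ are random vectors in $B_1$, $x$ has a Lebesgue density and connected support, and $f(x)$ and $g(x')$ have the same law, the map $g^{-1}\circ f$ agrees with a rigid motion on the support of $x$.*

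See Appendix A.8 for the proof.

## 4 Extremal Samples

The hard samples lie along a Peano curve whose cells have been pulled apart.

Order the grid $\{0,\dots,3^J-1\}^d$ along the $d$-dimensional Peano curve (Milne, 1980). Consecutive points are lattice neighbors, and the order runs from the origin to the opposite corner. Every triadic cell of level $l$, which has $3^{dl}$ points, is visited without interruption.

Choose gaps

$$
a_l=\begin{cases}\lceil3^{ld/\beta}\rceil,&\beta<d,\\ \lceil(l+1)^{1/d}3^l\rceil,&\beta=d,\\ \lceil3^{l(d+1)/(\beta+1)}\rceil,&\beta>d.\end{cases}
$$

Stretch each coordinate axis so that the distance from $i-1$ to $i$ becomes $a_l$, where $3^l$ is the largest power of $3$ dividing $i$. Distinct cells of level $l$ are now at least $a_l$ apart. Their side $L_l$ satisfies $L_0=0$ and $L_{l+1}=3L_l+2a_l$. In the three cases, $L_l$ has order $3^{ld/\beta}$, $l^{1+1/d}3^l$ and $3^l$. In each case,

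$$
3^{dl}L_{l+1}\le Ca_l^{\beta+1},\qquad\text{and hence}\qquad 3^{dl}\le Ca_l^\beta.\tag{4.1}
$$

Given a small $\delta$, let $J$ be the largest integer with $L_*:=10\delta L_J\le1/(4\sqrt d)$. Then $L_*\asymp1$. Multiply the stretched grid by $10\delta$ and join consecutive vertices by straight edges. This gives a polygonal arc $\gamma(s)$, parametrized by length. Let $\Gamma$ be the union of this arc and the two solid *blocks* $[-L_*,0]^d$ and $[L_*,2L_*]^d$.

We now bend every edge by the same angle. Fix a small constant $\epsilon>0$. Let $\kappa(s)\ge0$ have one smooth bump on each edge, of a fixed shape and with integral $\epsilon\delta^\beta$. The bump is supported between distances $4.25\delta$ and $4.75\delta$ from the start of the edge. Let $\Omega$ generate rotations in the first two coordinates, and define rigid motions $T(s)$ by

$$
O(s)=\exp\Big(\Omega\int_0^s\kappa\Big),\qquad T(s)x=x+\int_0^s\kappa(u)\,O(u)\,\Omega\,(x-\gamma(u))\,du.\tag{4.2}
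$$

The linear part of $T(s)$ is $O(s)$. For $p=\gamma(s)$, write $T_p=T(s)$. On each block, use the motion of the adjoining end of the arc. The first block stays fixed, and the second turns through the angle

$$
\Theta=\epsilon\delta^\beta(3^{dJ}-1)\asymp\epsilon\times\begin{cases}1,&\beta<d,\\(\log1/\delta)^{-(d+1)},&\beta=d,\\ \delta^{\beta-d},&\beta>d.\end{cases}\tag{4.3}
$$

The Appendix shows that a change of $f$ within $\mathcal F_\beta$ hides this deformation from the observer.

## 5 Discussion

### 5.1 Open Questions

Our lower bounds require $D\ge d(d+1)$. Flat submanifolds of small codimension are more rigid, and the threshold may be different for them.

At $\beta=d$, we reach the exponent $d+1$ only through the constrained fit. We do not know an efficient algorithm that attains it.

For $\beta>d$, the lower bound uses errors of order $\tau^2$, and the noiseless rate may be faster. More generally, we have determined the risk as a function of $t$, and not of $\sigma$ and $\tau$ separately.

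### 5.2 Relation with Existing Works

The setting is that of Huo and Smith (2006). Smith, Huo and Zha (2008) continued their analysis and derived a rate in a special case. Zha and Zhang (2009) and Gortler et al. (2013) give conditions under which exact local coordinates determine the global ones. Kohli et al. (2023) study nondegeneracy and uniqueness of rigid alignments. Theorem 3.5 shows that uniqueness for exact patches does not imply recovery from a curved embedding, however small the patches are.

Donoho and Grimes (2003) recover isometric coordinates on an open connected domain in the continuum. Horan et al. (2021) use local isometry to obtain identifiability in representation learning. For samples that are dense in a convex domain, Arias-Castro et al. (2020) bound the error of Isomap, and Arias-Castro and Chau (2020) find the minimax rate. Aamari et al. (2023) find minimax rates for geodesic distances on smooth manifolds. Those rates are faster than (1.1), but they depend on global regularity of the sampled region. We know of no earlier bound that tends to zero uniformly over connected samples, and of no earlier result showing that such a bound can fail to exist.

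Several ideas in our proofs are borrowed.

- The threshold $\beta=d$ is that of the Morse–Sard theorem for real functions (Whitney, 1935; Morse, 1939; Bates, 1993). Section 4 is modeled on Whitney's arc. The semialgebraic argument and the exponent $(\beta-d)/(\beta-1)$ come from Yomdin's (1983) theory of near-critical values.
- The transport rule in step (4) is that of Budninskiy et al. (2019). Measuring uncertainty by convex sets of Taylor polynomials follows Fefferman and Klartag (2009).
- Proposition A.4 is a weighted form of the perturbation argument of Günther (1989).
- Lemma A.3 is a weak-type relative of the Korn inequalities of Chambolle et al. (2016) and Cagnetti et al. (2022). It uses the choice of a good simplex from the former paper, and a standard device for monotone maps (Alberti and Ambrosio, 1999).

The new elements are the two-way reduction between manifold learning and a Sard-type problem for rigid motions, and the solution of that problem with the critical exponent $d+1$.

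## 6 Conclusion

We have found the exact order of the worst-case error of isometric dimension reduction under covering conditions. In sufficiently high ambient dimension, accurate local fits and connectivity guarantee global recovery if and only if the smoothness is at least the intrinsic dimension. Below that threshold, every consistency theorem needs a further assumption, such as one on the global shape of the sample. Smallness of $\Lambda$ is one that can be checked from the data.

## A Proofs

### A.1 Tools

We use John's ellipsoid theorem, the Hardy–Littlewood maximal inequality, the area formula, and the following published results. In (T1) and (T2), $q$ is a real polynomial of degree at most $2m$ and $B$ is a ball of radius $\ell$.

**(T1)** Every set $\{z\in B:q(z)\le a\}$ has at most $C$ connected components. Two points of one component are joined within it by a curve of length at most $C\ell$ (Yomdin and Comte, 2004, Chapter 4).

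**(T2)** Markov's inequality gives $\sup_B|\nabla q|\le C\ell^{-1}\sup_B|q|$. If $S\subset B$ has volume at least $\alpha|B|$, then $\sup_B|q|\le C_\alpha\sup_S|q|$ (Brudnyi and Ganzburg, 1973).

**(T3)** The complement of a compact set $E$ has a Whitney decomposition into cubes $W$, with a smooth partition of unity $\chi_W$ supported in the cubes $\frac98W$. We subdivide cubes of side greater than $1$. The cubes $\frac65W$ have bounded overlap, and on $\frac65W$ the side $\ell_W$ is comparable to

$$r_E:=\min\{1,\operatorname{dist}(\cdot,E)\}.$$

Also $|D^j\chi_W|\le C_j\ell_W^{-j}$. Let $x_W$ be a point of $E$ nearest to $W$. Suppose that polynomials $p_x$, $x\in E$, of degree at most $m+1$ satisfy

$$|D^jp_x(x)|\le\epsilon,\qquad|D^j(p_x-p_{x'})(x)|\le\epsilon|x-x'|^{\beta+1-j}\qquad(j\le m+1).$$

Then $\sum\chi_Wp_{x_W}$, summed over the cubes within distance $1$ of $E$, extends across $E$ with $C^{\beta+1}$ norm at most $C\epsilon$. Its Taylor polynomial at $x\in E$ is $p_x$ (Stein, 1970, Chapter VI).

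**(T4)** For noninteger $s>2$, the operator $(1-\Delta)^{-1}$ is bounded from $C^{s-2}(\mathbb R^d)$ to $C^s(\mathbb R^d)$ (Stein, 1970, Chapter V).

We also need two elementary facts. First, differentiating $\partial_af\cdot\partial_bf=\delta_{ab}$ and permuting the indices gives $\partial_af\cdot\partial_{bc}f=0$ almost everywhere. The derivative of $x'\mapsto J_f(x)^TJ_f(x')$ therefore equals $(J_f(x)-J_f(x'))^T\partial J_f(x')$. Hence

$$
\|J_f(x)^TJ_f(x')-I\|\le C|x-x'|^2.\tag{A.1}
$$

Second, let $z,z'$ be independent and uniform in a cube $Q$ of side $L$. For a function $\phi\ge0$ and a cube $H$ of side $\ell(H)$,

$$
\mathbb E\int_{[z,z']}\phi\le\frac{CL}{|Q|}\int_Q\phi,\qquad \mathbb P\big([z,z']\cap H\ne\emptyset\big)\le C\Big(\frac{\ell(H)}L\Big)^{d-1}.\tag{A.2}
$$

The first bound holds because $(1-s)z+sz'$ has density at most $2^d/|Q|$ for each $s\in[0,1]$. The second follows from it, because a segment meeting $H$ either has an endpoint in $3H$ or has length at least $\ell(H)$ inside $3H$.

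### A.2 Proofs of Lemma 3.1 and Theorem 3.2

We have $\sigma\le t\tau\le t^2$. Let $\bar X$ and $\bar Y$ be the centered coordinate matrices of the patch $P_i$, with points as columns, divided by $|P_i|^{1/2}$. Taylor's formula gives

$$\bar Y=J_f(x_i)\bar X+Z,\qquad\|Z\|\le C(\sigma+\tau^2).$$

The best rank-$d$ approximation satisfies $\|(I-U_iU_i^T)\bar Y\|\le\|Z\|$. The smallest singular value of $\bar X$ is at least $C_2\tau$. Hence $\|(I-U_iU_i^T)J_f(x_i)\|\le2\|Z\|/(C_2\tau)$, which proves (3.1).

By (3.1), $D\zeta_i$ is within $1/4$ of a fixed orthogonal matrix on a ball of fixed radius about $x_i$. Also $|\zeta_i(x_i)|\le t^2$. The inverse function theorem gives $\xi_i$, and $G=f\circ\xi_i-y_i$ has bounded $C^\beta$ norm on $B_{r_0}$.

If $|y_j-y_i|\le\ell$, then $|x_j-x_i|\le C\ell$ and

$$|\zeta_i(x_j)-z_{ij}|\le t^2,\qquad|\xi_i(z_{ij})-x_j|\le2t^2 .$$

The matrix $DG=J_f(U_i^TJ_f)^{-1}$ depends only on the range of $J_f$, and does so smoothly. Thus

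$$G(z_{ij})=y_j-y_i+O(t^2),\qquad DG(z_{ij})=U_j(U_i^TU_j)^{-1}+O(t).$$

Let $p_0$ be the degree-$m$ Taylor polynomial of $G$ at $0$. On $B_\ell$, it approximates $G$ within $C\ell^\beta$ and $DG$ within $C\ell^{\beta-1}$. Since $t^2\le\ell^\beta$ and $t\le\ell^{\beta-1}$, the objective in step (2) is at most $C$ at $p_0$, and hence also at $p_{i,\ell}$. Every coordinate of $p_{i,\ell}-p_0$ therefore has $\|\cdot\|_{i,\ell}$ norm at most $C$. The definition of the leverage gives (3.2). ∎

### A.3 Slowly Varying Functions

Let $E=\{x_1,\dots,x_n\}$. Let $\mathcal U$ be the open $r_1$-neighborhood of $E$, where $r_1$ is a small constant. Define the *resolution*

$$
\rho(x)=\min\Big(\{1\}\cup\{\ell\,\lambda_{i,\ell}(z):\ z\in B_\ell,\ \xi_i(z)=x\}\Big),
$$

where $i$ and the scale $\ell$ both vary. Then $h\le\rho\le1$.

Write $\operatorname{lip}u(x)=\limsup_{x'\to x}|u(x')-u(x)|/|x'-x|$. A locally Lipschitz function $u:\mathcal U\to\mathbb R$ is *slow* if

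$$
\operatorname{lip}u\le C\min\{\rho^{\beta-1},\ t+\operatorname{dist}(\cdot,E)\}.
$$

Put $K=4^{d+1}$.

**Lemma A.1** *(a) If $u$ is slow and $Q$ is a cube of side $h$, then $u(E\cap Q)$ is covered by $C$ intervals of length $Ch^\beta$.*

*(b) There is a constant $j_0$ with the following property. Divide a cube $Q$ of side $L\le\sqrt h$ into equal subcubes of side $s\in[h,2^{-j_0}L]$. If at least a fraction $1/(2K)$ of them meet $E$, then $\rho\le CL$ on $Q$.*

*Proof.* Let $Q$ have side $L\in[h,\sqrt h]$ and contain $x_i$. Choose the scale $\ell\in[4\sqrt dL,8\sqrt dL)$. Then $\zeta_i(Q)\subset B_{\ell/2}$. Every $x_j\in Q$ satisfies $|y_j-y_i|\le\ell/2$, so $\lambda_{i,\ell}(z_{ij})\le2$.

By John's theorem, there is a basis $(p_a)$ of the polynomials of degree at most $m$ in which $\|\cdot\|_{i,\ell}$ is comparable to the Euclidean norm. Hence

$$
\lambda_{i,\ell}^2\asymp q:=1+\sum_a\big(\ell^{-2\beta}p_a^2+\ell^{2-2\beta}|\nabla p_a|^2\big).
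$$

(a) For a suitable $C$, the set $S=\{z\in B_{\ell/2}:q\le C\}$ contains all $z_{ij}$ with $x_j\in Q$. On $\xi_i(S)$ we have $\rho\le Ch$. By (T1), $S$ has at most $C$ components, and $u\circ\xi_i$ varies by at most $Ch^\beta$ on each. Finally, $|u(x_j)-u(\xi_i(z_{ij}))|\le Ct^2\le Ch^\beta$.

(b) The images under $\zeta_i$ of the occupied subcubes have total volume at least $c\ell^d$. Each of their points is within $Cs$ of some $z_{ij}$ with $x_j\in Q$. By Markov's inequality, $q\le C+C2^{-j_0}\sup_{B_\ell}q$ on these images. For large $j_0$, the second part of (T2) gives $\sup_{B_\ell}q\le C$. Thus $\rho\le C\ell$ on $Q$. ∎

The critical case $\beta=d$ needs two more definitions. A cube $Q$ of side $L$ is *$(\epsilon,\eta)$-solid* if:

- it meets $E$, and $L\le\min\{\sqrt h,\eta^{d+1}\}$;
- $\rho\le C_*L$ on $Q$;
- there are finitely many subcubes $H$, called holes, whose complement $Q^\circ$ in $Q$ satisfies

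$$
\sum_H\ell(H)^{d-1}\le\epsilon L^{d-1},\qquad\int_{Q^\circ}\rho^a\le C_*\eta^{a+1}L^a|Q|\quad(a=d-1,\ d).\tag{A.3}
$$

Here $C_*$ is a large constant, independent of $\epsilon$ and $\eta$, fixed by the next proof.

A function $u$ *concentrates with exponent $\nu$* if, for every $\alpha>0$, there are constants $\epsilon\le1$ and $C_\alpha$ such that the following holds. On every $(\epsilon,\eta)$-solid cube, $u$ lies in one interval of length $C_\alpha\eta^\nu L^d$, except on a set of volume at most $\alpha|Q|$.

**Lemma A.2** *Let $u$ be slow, and put $\operatorname{osc}u=\max_Eu-\min_Eu$.*

*(i) We have $\operatorname{osc}u\le Ch^{\beta-d}$.*

*(ii) If $\beta=d$ and $u$ concentrates with exponent $\nu\in\{d,d+1\}$, then $\operatorname{osc}u\le C(\log1/h)^{-\nu}$.*

*(iii) If $\beta=d$, then $u$ concentrates with exponent $d$.*

*Proof of (i).* The set $E$ is connected by steps of length at most $t$. Along each step, $u$ changes by at most $Ct^2\le Ch^\beta$.

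Choose a maximal subset of $E$ on which the values of $u$ are pairwise at least $h^\beta$ apart. Let $\mu$ put mass $h^\beta$ at each of its points. Then

$$
\operatorname{osc}u\le C\mu(\mathbb R^d),\qquad\mu(u\in I)\le|I|+h^\beta\quad\text{for every interval }I.\tag{A.4}
$$

By Lemma A.1(a), each cube of side $h$ has mass at most $Ch^\beta$. Summing over $Ch^{-d}$ cubes proves (i).

*Proof of (ii).* Use a dyadic system of half-open cubes in which level $j$ has side $2^jh$. Let $M_j$ be the largest density $\mu(Q)/|Q|$ at level $j$. This sequence is nonincreasing, and $M_0\le C$. We claim that

$$
M_{4j}\le\max\{M_j/K,\ Cj^{-\nu}\}\tag{A.5}
$$

whenever $j$ exceeds a constant and $2^{4j}\le h^{-1/2}$. Since $K\ge4^\nu$, iterating (A.5) gives $M_j\le Cj^{-\nu}$ for some $j\asymp\log1/h$ with $2^jh\le1$. Then (A.4) proves (ii).

To prove the claim, suppose that $M:=M_{4j}>M_j/K$. Let $Q_0$ be a cube of level $4j$ and density $M$.

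*Step 1: a stopping rule.* Subdivide $Q_0$ repeatedly. Stop at a cube when its density is below $M/2$ or its level is $2j$. These *terminal* cubes partition $Q_0$. Call the cubes that were subdivided *active*.

An active cube has density at least $M/2$, while every cube of level $j$ has density below $KM$. So at least a fraction $1/(2K)$ of its level-$j$ subcubes meet $E$. By Lemma A.1(b), $\rho\le C\ell(Q)$ on every active cube $Q$. The same bound, with a larger constant, holds on terminal cubes, since their parents are active.

At each of the $2j$ levels in $(2j,4j]$, the inactive subcubes of $Q_0$ make up a union of terminal cubes of density below $M/2$. The active cubes of that level thus carry mass at least $M|Q_0|/2$, and have volume at least $|Q_0|/(2K)$. Summing over the levels gives

$$\sum_{Q\text{ active}}|Q|\ge j|Q_0|/K.$$

*Step 2: a solid active cube.* Take $\epsilon$ from the concentration property with $\alpha=1/(4K)$, and put $\eta=4K/(\epsilon j)$. For an active cube $Q$, define

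$$
\Psi(Q)=\sum_{H\subset Q\text{ terminal}}|H|\min\Big\{\frac{\ell(H)}{\eta\,\ell(Q)},\frac{\eta\,\ell(Q)}{\ell(H)}\Big\}.
$$

For fixed $H$, the minima form two geometric series as $Q$ runs over the ancestors of $H$, and their sum is at most $4$. Thus $\sum_Q\Psi(Q)\le4|Q_0|$. Some active $Q$ therefore has

$$\Psi(Q)\le(4K/j)|Q|=\epsilon\eta|Q|.$$

Let $L$ be its side. Declare the terminal cubes $H\subset Q$ with $\ell(H)>\eta L$ to be the holes. They satisfy $\sum\ell(H)^{d-1}\le\Psi(Q)/(\eta L)\le\epsilon L^{d-1}$. For $a\in\{d-1,d\}$, we have $a\ge1$, and the other terminal cubes give

$$\int_{Q^\circ}\rho^a\le C\sum|H|\,\ell(H)^a\le C(\eta L)^a\Psi(Q)\le C\eta^{a+1}L^a|Q|.$$

Also $L\le\sqrt h\le2^{-4j}\le\eta^{d+1}$ for large $j$. Hence $Q$ is $(\epsilon,\eta)$-solid.

*Step 3: counting mass.* There is an interval $I$ of length $Cj^{-\nu}L^d$ such that $u\in I$ outside a subset of $Q$ of volume $|Q|/(4K)$. The level-$j$ cubes contained in this exceptional subset carry mass at most $M|Q|/4$.

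Every other level-$j$ subcube contains a point where $u\in I$. On such a subcube $u$ varies by at most $C2^{-j}L^d$, because $\operatorname{lip}u\le CL^{d-1}$ on $Q$. Since $\mu(Q)\ge M|Q|/2$, inequality (A.4) gives

$$M|Q|/4\le Cj^{-\nu}L^d+C2^{-j}L^d+h^d.$$

As $h\le2^{-2j}L$, this proves (A.5).

*Proof of (iii).* Let $z,z'$ be independent and uniform in a solid cube. By (A.2) and (A.3), the segment $[z,z']$ meets a hole with probability at most $C\epsilon$. The integral of $\rho^{d-1}\mathbf 1_{Q^\circ}$ along it has mean at most $C\eta^dL^d$. For small $\epsilon$, it follows that $|u(z)-u(z')|\le C_\alpha\eta^dL^d$ with probability at least $1-\alpha$. Fix a suitable $z$ by Fubini's theorem. ∎

### A.4 Proof of Theorem 3.3

Each station $a$ has a true location $x_a$, equal to $x_i$ or $\xi_i(z)$. By (3.1) and (3.2),

$$|q_a-f(x_a)|+\|U_aU_a^T-\Pi_f(x_a)\|\le C\eta_a.$$

Consider a tree edge from $a$ to $b$ with cost $r^2$. Then $|x_a-x_b|\le Cr$. The two true and the two estimated tangent planes are within $Cr$ of one another.

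Write $\Pi_b=U_bU_b^T$ and $U_b^TV_a=OS$, with $0\preceq S\preceq I$. Then $I-S^2=V_a^T(I-\Pi_b)V_a=O(r^2)$. Consequently,

$$V_b=\Pi_bV_a+O(r^2),\qquad V_b-V_a=O(r).$$

Put $J_a=J_f(x_a)$ and $A_a=J_a^TV_a$. Both $J_b^T(I-\Pi_b)V_a$ and $J_b^T(I-J_aJ_a^T)V_a$ are products of two factors of size $O(r)$. With (A.1), this gives

$$A_b=J_b^TV_a+O(r^2)=J_b^TJ_aA_a+O(r^2)=A_a+O(r^2).$$

Define affine maps $T_a(x)=\tilde x_a+V_a^T(f(x_a)-q_a)+A_a^T(x-x_a)$. For $x\in B_1$,

$$
\begin{aligned}
T_b(x)-T_a(x)={}&(V_b-V_a)^T(f(x_b)-q_b)+(A_b-A_a)^T(x-x_b)\\
&+V_a^T\big(f(x_b)-f(x_a)-J_a(x_b-x_a)\big)=O(r^2).
\end{aligned}
$$

At the root, $T_1$ is within $Ct^2$ of a rigid motion on $B_1$. At a data station, $T_i(x_i)=\tilde x_i+O(t^2)$. Summing along tree paths, and using $\Lambda\ge t^2$, gives $\operatorname{err}\le C\Lambda$.

To bound $\Lambda$, put $\omega(x)=\min_a(\eta_a+|x-x_a|)$. This function is $1$-Lipschitz, and $t\le\omega\le t+\operatorname{dist}(\cdot,E)$.

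We also have $\omega\le C\rho^{\beta-1}$ on $\mathcal U$. To see this, round $z\in B_\ell$ toward zero to a point $z'\in t\mathbb Z^d$. A polynomial with $\|p\|_{i,\ell}\le1$ has bounded coefficients, so

$$|\nabla p(z')|\le|\nabla p(z)|+Ct,\qquad|p(z')|\le|p(z)|+Ct\big(|\nabla p(z)|+t\big).$$

Hence $\lambda_{i,\ell}(z')\le C\lambda_{i,\ell}(z)$. The station at $z'$ then gives $\omega(\xi_i(z))\le C\lambda_{i,\ell}(z)\ell^{\beta-1}\le C(\ell\lambda_{i,\ell}(z))^{\beta-1}$.

Let $u(x)$ be the infimum of $\int\omega\,ds$ over curves from $x_1$ to $x$. Then $\operatorname{lip}u\le\omega$, so $u$ is slow.

Cut a curve from $x_1$ to $x_i$ into arcs of length $\omega_0/2$, where $\omega_0$ is the value of $\omega$ at the start of the arc. The last arc may be shorter, and it has $\omega_0\le2t$. At each endpoint choose a station attaining $\omega$, using the data stations at $x_1$ and $x_i$. The two stations of an arc are joined at cost at most $C\omega_0^2$, while a full arc has $\int\omega\ge\omega_0^2/4$. Therefore

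$$\Lambda\le C(\operatorname{osc}u+t^2).$$

Lemma A.2 and $h=t^{1/(\beta-1)}$ finish the proof. ∎

### A.5 Proof of Theorem 3.4

The additional logarithm comes from the following Korn inequality.

**Lemma A.3** *For each $\alpha\in(0,1)$ there are $\epsilon,C>0$, depending only on $d$ and $\alpha$, with the following property. Let $v:Q\to\mathbb R^d$ be Lipschitz on a cube of side $L$. Remove finitely many subcubes with $\sum\ell(H)^{d-1}\le\epsilon L^{d-1}$, leaving $Q^\circ$. Suppose that $\lambda>0$ and*

$$\int_{Q^\circ}\|Dv+Dv^T\|\le\lambda|Q|.$$

*Then there is a constant matrix $W$ such that $\|Dv-W\|\le C\lambda$ outside a set of volume $\alpha|Q|$.*

*Proof.* Normalize so that $L=\lambda=1$.

*Step 1: a simplex.* In a cube of side $r$, call two points $p,p'$ *tight* if $|\langle v(p)-v(p'),p-p'\rangle|\le Cr^2$. Suppose that $z_0,\dots,z_d$ are pairwise tight and span a simplex of volume at least $cr^d$. By polarization, the linear part of the affine interpolant of $v$ at these points has bounded symmetric part. So there is an affine map $a$ with skew linear part such that $|v-a|\le Cr$ at the vertices.

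If a point $x$ of the cube is tight with every vertex, then $\langle(v-a)(x),x-z_j\rangle=O(r^2)$ for all $j$. Subtracting these relations from one another gives $|v(x)-a(x)|\le Cr$.

*Step 2: a large good set.* Put $\phi=\|Dv+Dv^T\|\mathbf 1_{Q^\circ}$ and

$$\pi(x)=\sum_H\big(\ell(H)/|x-c_H|\big)^{d-1},$$

where $c_H$ is the center of $H$. Then $\int_Q\pi\le C\epsilon$. Let $G\subset Q$ be the set where $\pi\le\sqrt\epsilon$ and the maximal function of $\phi$ is at most a large constant. For small $\epsilon$, we have $|Q\setminus G|\le\alpha/2$.

Take distinct $x,x'\in G$ and a cube $Q'\subset Q$ of side $r=|x-x'|_\infty$ containing both. Choose $z_0,\dots,z_d$ independently and uniformly in $Q'$. Consider the segments $[z_i,z_j]$, $[x,z_j]$ and $[x',z_j]$.

Since $\pi(x)\le\sqrt\epsilon$, each hole is small compared with its distance from $x$. The holes subtend a total solid angle of at most $C\sqrt\epsilon$ at $x$, and likewise at $x'$. Those that meet $Q'$ have $|x-c_H|\le Cr$, and so satisfy $\sum\ell(H)^{d-1}\le C\sqrt\epsilon\,r^{d-1}$. With (A.2), this shows that each segment meets a hole with probability at most $C\sqrt\epsilon$.

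The integral of $\phi$ along each segment has mean at most $Cr$. For $[z_i,z_j]$, this follows from (A.2) and the bound on the maximal function at $x$. For $[x,z_j]$, polar coordinates bound the mean by

$$C\int_{|y-x|\le\sqrt d\,r}\phi(y)|y-x|^{1-d}\,dy\le Cr,$$

and the same holds for $x'$.

On almost every segment $[p,p']$ that avoids the holes,

$$|\langle v(p)-v(p'),p-p'\rangle|\le|p-p'|\int_{[p,p']}\phi.$$

Thus, with positive probability, the simplex has volume at least $cr^d$ and all these pairs are tight. Since $\langle a(x)-a(x'),x-x'\rangle=0$, Step 1 gives

$$
|\langle v(x)-v(x'),x-x'\rangle|\le C_0|x-x'|^2\qquad(x,x'\in G).\tag{A.6}
$$

*Step 3: the gradient.* Since $|G|\ge1/2$, the set $G$ contains the vertices of a simplex of volume at least $c$. By (A.6) and Step 1, we can subtract from $v$ an affine map with skew linear part $W$ so that $|v|\le C$ on $G$.

Put $\tilde v=v+(C_0+1)\,\mathrm{id}$. By (A.6), $\tilde v$ is injective on $G$. At density points of $G$ where it is differentiable, $\langle D\tilde v\,\xi,\xi\rangle\ge|\xi|^2$ for all $\xi$. All singular values of $D\tilde v$ are then at least $1$, so $\|D\tilde v\|\le|\det D\tilde v|$. The area formula gives

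$$\int_G\|D\tilde v\|\le|\tilde v(G)|\le C.$$

Chebyshev's inequality completes the proof. ∎

We now prove the theorem. It is trivial for $\beta<d$. Let $(f,X)$ and $(g,X')$ be the two instances, and define $E,\mathcal U,\rho$ from the first.

*Step 1: a comparison map.* For $x\in\mathcal U$, let $\psi(x)$ minimize $|f(x)-g(\cdot)|$ over $B_2$. Put

$$
w=f-g\circ\psi,\qquad\theta=\|\Pi_f-\Pi_g\circ\psi\|,\qquad A=(J_g\circ\psi)^TJ_f,\qquad b(x)=\psi(x)-A(x)x .
$$

Let $x_i$ be a nearest sample point, at distance $s$ from $x$. Then (3.1) gives

$$|w|\le s+2t^2,\qquad|\psi(x)-x_i'|\le4(s+2t^2),\qquad\theta\le C(s+t).$$

In particular, $\psi(x)$ is interior to $B_2$, and $J_g(\psi)^Tw=0$.

The fits and leverages depend only on the data, so (3.2) applies to both instances. If $x=\xi_i(z)$ with $z\in B_\ell$, it gives a point of $g(B_2)$ within $C\lambda_{i,\ell}(z)\ell^\beta$ of $f(x)$. The tangent planes at the two points differ by at most $C\lambda_{i,\ell}(z)\ell^{\beta-1}$. The parameter of that point is within $C\lambda_{i,\ell}(z)\ell^\beta$ of $\psi(x)$. As $\lambda_{i,\ell}\ge1$, we obtain

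$$|w|\le C\rho^\beta,\qquad\theta\le C\rho^{\beta-1}.$$

Subtract the equations $J_g(\psi)^Tw=0$ at two nearby points $x$ and $\bar x$, and write $\Delta$ for the increments. This gives

$$\Delta\psi=A(x)\Delta x+O\big(|w(\bar x)||\Delta\psi|+|\Delta x|^2+|\Delta\psi|^2\big).$$

Here $|\Delta\psi|\le2(|\Delta x|+|w(x)|+|w(\bar x)|)$ is small when $r_1$ is small. Hence $|\Delta\psi|\le2|\Delta x|$. So $\psi$ is uniquely defined and locally Lipschitz, and $D\psi=A+O(|w|)$ almost everywhere.

By (A.1), the increments of $J_f$ and $J_g\circ\psi$ are normal to their respective tangent planes, up to $O(|\Delta x|^2)$. Therefore

$$\operatorname{lip}A\le C\theta,\qquad\operatorname{lip}b\le C(\theta+|w|),$$

and all entries of $A$ and $b$ are slow. Also $\|A^TA-I\|\le\theta^2\le C\rho^\beta$.

At the sample points, $x_i'=A(x_i)x_i+b(x_i)+O(t^2)$, and $A(x_1)$ is within $Ct^2$ of an orthogonal matrix. It therefore suffices to bound the oscillation of the entries of $A$ and $b$ by $C\Phi(t)$. For $\beta>d$, this is Lemma A.2(i).

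*Step 2: the critical case.* Let $\beta=d$. By Lemma A.2(ii), it remains to show that these entries concentrate with exponent $d+1$.

Let $Q$ be an $(\epsilon,\eta)$-solid cube of side $L$. Since $\rho\le CL$ on $Q$, the matrix $A$ varies by at most $CL^d$ there. So there is an orthogonal $O$ with $\|D\psi-O\|\le CL^d$ on $Q$. For $v=O^T\psi-\mathrm{id}$, we obtain

$$Dv+Dv^T=D\psi^TD\psi-I-Dv^TDv,\qquad \|Dv+Dv^T\|\le C(\rho^d+L^{2d})\le C\rho^d,$$

because $L^2\le h\le\rho$.

By (A.3), Lemma A.3 applies with $\lambda=C\eta^{d+1}L^d$. The holes have volume at most $\epsilon|Q|$, and $\int_{Q^\circ}\|A-D\psi\|\le C\lambda|Q|$. Given $\alpha$, choose $\epsilon$ small. Then $A$ is within $C_\alpha\eta^{d+1}L^d$ of a constant matrix outside a set of volume $\alpha|Q|$.

Finally, let $c_Q$ be the center of $Q$. The function $b+Ac_Q=\psi-A(x-c_Q)$ has Lipschitz constant at most $CL^d$ on $Q$. It varies by at most $CL^{d+1}\le C\eta^{d+1}L^d$. Hence the entries of $b$ also concentrate with exponent $d+1$. ∎

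### A.6 Hiding a Deformation

Choose $d(d+1)/2$ vectors $v_k$ such that the matrices $v_kv_k^T$ form a basis of the symmetric matrices and sum to $I$. A linear image of the vectors $e_i$ and $e_i+e_j$, $i<j$, will do. Define

$$F(x)=a^{-1}\big(\cos a\langle v_k,x\rangle,\ \sin a\langle v_k,x\rangle\big)_k\in\mathbb R^{d(d+1)}\subset\mathbb R^D .$$

Then $J_F^TJ_F=I$. Fix $a>0$ so small that every local isometry sufficiently close to $F$ in $C^\beta(B_2)$ lies in $\mathcal F_\beta$.

The vectors $\partial_iF$ and $\partial_{ij}F$, $i\le j$, are linearly independent and have a constant Gram matrix. So there is a pointwise linear map $\mathcal L$, whose coefficients have bounded derivatives of all orders, such that

$$\partial_iF\cdot\mathcal L(N,S)=N_i,\qquad-2\,\partial_{ij}F\cdot\mathcal L(N,S)=S_{ij}$$

for every vector $N$ and symmetric matrix $S$.

**Proposition A.4** *Let $E\subset B_1$ be compact and nonempty. Let $\psi:\mathbb R^d\to\mathbb R^d$ be smooth off $E$, and put $\Sigma=D\psi^TD\psi-I$. Suppose that*

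$$
\|\psi-\mathrm{id}\|_{C^{\beta+1}}\le\epsilon,\qquad\Sigma=0\text{ on }E,\qquad|D^j\Sigma|\le\epsilon\,r_E^{\beta-j}\text{ off }E\quad(j\le m+2).\tag{A.7}
$$

*If $\epsilon\le c$, there is $g\in\mathcal F_\beta$ such that*

$$|g\circ\psi-F|\le C\big(|\Sigma|+r_E^{2\beta-2}\big)\quad\text{on }B_1.$$

*In particular, $g\circ\psi=F$ on $E$. The constants do not depend on $E$.*

*Proof.* Put $s=m+3/2$. Using the cubes of (T3), with centers $c_W$, define

$$\|w\|_{(b)}=\sup_W\ell_W^{-b}\,\|w(c_W+\ell_W\,\cdot)\|_{C^s([-3/5,\,3/5]^d)}.$$

Then $\|\Sigma\|_{(\beta)}\le C\epsilon$.

For a compactly supported vector-valued $u\in C^s$, expanding $(1-\Delta)(\partial_iu\cdot\partial_ju)$ gives Günther's identity

$$\partial_iu\cdot\partial_ju=\partial_iN^0_j+\partial_jN^0_i+M^0_{ij},$$

where

$$
\begin{aligned}
N^0_j&=-(1-\Delta)^{-1}(\Delta u\cdot\partial_ju),\\
M^0_{ij}&=(1-\Delta)^{-1}\Big(\partial_iu\cdot\partial_ju+2\Delta u\cdot\partial_{ij}u-2\sum_k\partial_{ik}u\cdot\partial_{jk}u\Big).
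\end{aligned}
$$

By (T4), both come from bounded bilinear maps on $C^s$.

Given $w$ and a cube $W$, let $u$ be $w(c_W+\ell_W\,\cdot)$ multiplied by a fixed cutoff. The cutoff equals $1$ near $[-9/16,9/16]^d$ and is supported in $(-3/5,3/5)^d$. Let $N^W$ and $M^W$ be $\ell_W^{-1}N^0$ and $\ell_W^{-2}M^0$, written in the original coordinates. Put

$$
N=\sum_W\chi_WN^W,\qquad M_{ij}=\sum_W\big(\chi_WM^W_{ij}-\partial_i\chi_W\,N^W_j-\partial_j\chi_W\,N^W_i\big).
$$

Off $E$, these quadratic expressions satisfy

$$
\partial_iw\cdot\partial_jw=\partial_iN_j+\partial_jN_i+M_{ij},\qquad\|N\|_{(2\beta-1)}+\|M\|_{(2\beta-2)}\le C\|w\|_{(\beta)}^2.\tag{A.8}
$$

The corresponding bilinear bounds hold as well. Since $2\beta-2\ge\beta$ and $\ell_W\le1$, the map

$$w\mapsto\mathcal L\big(-N(w),\ \Sigma-M(w)\big)$$

is a contraction of a ball $\|w\|_{(\beta)}\le C\epsilon$. Let $w$ be its fixed point. Then $|w|\le C(|\Sigma|+r_E^{2\beta-2})$, and (A.8) gives

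$$
\begin{aligned}
\partial_i(F+w)\cdot\partial_j(F+w)&=\delta_{ij}+\partial_i(\partial_jF\cdot w)+\partial_j(\partial_iF\cdot w)-2\partial_{ij}F\cdot w+\partial_iw\cdot\partial_jw\\
&=\delta_{ij}+\Sigma_{ij}.
\end{aligned}
$$

We have $|D^jw|\le C\epsilon\,r_E^{\beta-j}$ for $j\le m+1$. Extend $w$ by zero on $E$. Then $\|w\|_{C^\beta}\le C\epsilon$. For the Hölder bound on $D^mw$, use $j=m+1$ when $|x-x'|\le r_E(x)/2$, and $j=m$ otherwise.

On $E$, both $Dw$ and $\Sigma$ vanish. So $F+w$ and $\psi$ induce the same metric everywhere. Thus $g=(F+w)\circ\psi^{-1}$ is a local isometry, and it is within $C\epsilon$ of $F$ in $C^\beta(B_2)$. ∎

**Lemma A.5** *Let $E\subset B_1$ be compact. Suppose that rigid motions $T_x$, $x\in E$, one of which is the identity, satisfy*

$$
|T_xz-T_{x'}z|\le\epsilon|x-x'|^\beta\big(|x-x'|+|z-x|\big)\qquad(z\in\mathbb R^d).\tag{A.9}
$$

*Then there is a map $\psi_1$ with $\psi_1(x)=T_xx$ on $E$ that satisfies (A.7) with $C\epsilon$ in place of $\epsilon$. If the points of $E$ are at least $\delta$ apart, then $\psi_1=T_x$ within distance $c\delta$ of $x\in E$.*

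*Proof.* Apply (T3) to $p_x=T_x-\mathrm{id}$, and add the identity to the extension. On a cube $W$ near $E$, (A.9) and $\sum\chi_{W'}=1$ give

$$
|D^j(\psi_1-T_{x_W})|\le C_j\,\epsilon\,\ell_W^{\beta+1-j}\qquad(j\ge0).\tag{A.10}
$$

Since $T_{x_W}$ is rigid, the bounds on $\Sigma$ follow. Where $r_E\asymp1$, all derivatives of $\psi_1-\mathrm{id}$ are $O(\epsilon)$. On $E$, the matrix $D\psi_1$ is orthogonal. The last assertion holds because $x_W=x$ for every cube that contributes near $x$. ∎

### A.7 Proof of Theorem 3.5

We use the notation of Section 4. Call the edges and the two blocks the *pieces* of $\Gamma$. The word *vertex* always means a vertex of the arc.

*Step 1: separation of the pieces.* We claim that if $p,p'$ lie on different pieces, then $p$ is within $|p-p'|$ of a vertex on its own piece.

If $p$ lies in the first block, this follows from $\langle p,p'\rangle\le0$. The second block is symmetric.

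Now let $p$ lie on an edge that crosses a gap $a_l$, so that one coordinate runs over an interval $I$ of length $10\delta a_l$. The claim is clear if that coordinate of $p'$ is not interior to $I$, or if $|p-p'|\ge10\delta a_l$. Otherwise, $p'$ lies on a parallel edge that joins the same two cells of level $l$. This is impossible, because each cell is visited without interruption.

*Step 2: compatibility of the motions.* We claim that, for $p,p'\in\Gamma$ and $r=|p-p'|+\delta$,

$$
|T_pz-T_{p'}z|\le C\epsilon\,r^\beta(r+|z-p|)\qquad(z\in\mathbb R^d).\tag{A.11}
$$

By (4.2), the left side is at most the integral of $\kappa\,|z-\gamma|$ over the arc between the two points. This proves the claim when they lie on one piece.

If $p,p'$ are distinct vertices, let $l$ be the largest level at which they lie in different cells. Then $r\ge10\delta a_l$. The arc between them has fewer than $3^{d(l+1)}$ edges and stays in a cube of side $10\delta L_{l+1}$. The integral is therefore at most

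$$C\epsilon\,\delta^\beta3^{dl}\big(\delta L_{l+1}+|z-p|\big),$$

and (4.1) gives (A.11). The general case follows from these two cases and Step 1.

*Step 3: the deformation.* For $x$ within sup-distance $2\delta$ of $\Gamma$, let $p(x)$ be the projection of $x$ onto any piece within that distance. Put

$$T_x=T_{p(x)},\qquad\psi_0(x)=T_xx.$$

If two pieces qualify, both projections are within sup-distance $2\delta$ of a common vertex, where the motion is constant. So $\psi_0$ is well defined and smooth. It is locally rigid except beside the bumps. Along an edge with direction $e$, (4.2) gives

$$
D\psi_0=O(s)\big(I+\kappa(s)\,\Omega\,(x-\gamma(s))\,e^T\big),\qquad\gamma(s)=p(x).\tag{A.12}
$$

Let $E_\delta$ consist of the points of $\delta\mathbb Z^d$ within sup-distance $\delta$ of $\Gamma$. By (A.11), the motions $T_x$ satisfy (A.9) on $E_\delta$ with constant $C\epsilon$. Let $\psi_1$ be given by Lemma A.5.

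The maps $\psi_0$ and $\psi_1$ coincide within distance $c\delta$ of $E_\delta$, because the bumps lie strictly between lattice layers. By (A.10)–(A.12), their $j$th derivatives differ by $O(\epsilon\delta^{\beta+1-j})$ on the domain of $\psi_0$.

Join the two maps by a smooth cutoff at scale $\delta$. This gives a map $\psi$ that equals $\psi_0$ within sup-distance $\delta$ of $\Gamma$, and equals $\psi_1$ beyond sup-distance $2\delta$. It satisfies (A.7) for $E_\delta$ with constant $C\epsilon$. Fix $\epsilon$ so small that $\Theta\le1$ and Proposition A.4 applies. Let $g$ be the resulting mapping.

*Step 4: the two instances.* Put $\delta'=\delta$ if $\beta\le d$. Otherwise put $\delta'=\delta/\lceil\delta^{2-\beta}\rceil\asymp\delta^{\beta-1}$. Let $X$ consist of the points of $\delta'\mathbb Z^d$ within sup-distance $\delta'$ of $\Gamma$. Set

$$x_i'=\psi(x_i),\qquad y_i=F(x_i).$$

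Both configurations lie in $B_1$.

If $\beta\le d$, then $y_i=g(x_i')$ exactly, and we take $\sigma=0$. If $\beta>d$, then (A.12) gives $|\Sigma(x_i)|\le C\delta^{\beta-1}\delta'$, while $r_{E_\delta}(x_i)\le C\delta$. Hence $|y_i-g(x_i')|\le\sigma:=C\delta'^2$.

Let $P_i$ index the $k=(12d+1)^d$ observations nearest to $y_i$. Recall that $F$ changes distances by a factor between $1/2$ and $1$. Counting lattice points shows that $P_i$ includes every $j$ with $|x_j-x_i|\le3d\delta'$. Since $X$ is connected in the lattice, $P_i$ has radius at most $2k\delta'$ in $X$. Its radius in $X'$ is at most $\tau:=3k\delta'$.

Each patch contains a full lattice cube of $3^d$ points, and the patches of lattice neighbors share such a cube. This gives Condition 2.2 for $X$, and also for $X'$, because $D\psi$ is close to $I$. It also shows that a function which is affine on every patch is affine on the whole sample. That is the statement $\ell_{\min}>0$. The bound on the radius limits the number of patches containing any point.

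Each block holds a fixed fraction of the $n\le C\delta'^{-d}$ points, which gives Condition 2.4. Finally, $\sigma/\tau+\tau\le C\delta'$. Choose $\delta$ so that $\delta'\asymp t$ and $C\delta'\le t$. Then $(F,X)$ and $(g,X')$ are instances, and $\Theta\asymp\Phi(t)$ by (4.3).

*Step 5: their distance.* On the first block, $\psi$ is the identity. On the second, it is a rigid motion whose linear part $O_\Theta$ is a rotation by $\Theta$. For every affine map $x\mapsto Bx+b$, summing over the two blocks gives

$$\frac1n\sum_i|x_i'-Bx_i-b|^2\ge c\big(\|B-I\|^2+\|B-O_\Theta\|^2\big)\ge c\,\Theta^2 .$$

The minimum of the left side over $B$ and $b$ is at most $\|\sin(\mathcal R(X'),\mathcal R(X))\|_2^2$, because the centered matrix of $X'$ has Frobenius norm at most $\sqrt n$. This proves the theorem. ∎

### A.8 Proof of Theorem 3.7

*The case $\beta\ge d$.* Let $E$ be the support of $x$. Then $\psi=g^{-1}\circ f$ is defined and $2$-Lipschitz on $E$. For $z,\bar z\in E$, Taylor's formula gives

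$$\big(I-\Pi_g(\psi(z))\big)J_f(z)(\bar z-z)=O(|\bar z-z|^2).$$

Hence $\Pi_f=\Pi_g\circ\psi$ at every Lebesgue density point of $E$. These points are dense in $E$, because $x$ has a density. By continuity, the equality holds on all of $E$.

Given two points of $E$, include them in a finite $t/3$-net $(x_i)$ of $E$. Since $E$ is connected, the net is connected by steps of length at most $t$. Put $y_i=f(x_i)$, $U_i=J_f(x_i)$ and $x_i'=\psi(x_i)$. Then (3.1) holds for both $(f,X)$ and $(g,X')$, so the proof of Theorem 3.4 applies. Thus $\psi$ changes the distance between the two given points by at most $C\Phi(t)$. Letting $t\to0$ shows that $\psi$ preserves all distances on $E$. It therefore agrees with a rigid motion.

*The case $\beta<d$.* We thicken the edges of Section 4 and pass to a limit. For a point $p$ on an edge, let $s(p)$ be its distance from the nearer endpoint. Whenever $s(p)\ge100d\delta$, add to $E_\delta$ the closed ball of radius $s(p)/10$ about $p$, and give its points the motion $T_p$. Call the resulting compact set $E_\delta^+$.

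Suppose that $z$ lies in such a ball about $p$, and that $z'\in E_\delta^+$ takes its motion from $p'\in\Gamma$, with $T_{p'}\ne T_p$. Either $p'$ lies on another piece, or it is within $5\delta$ of the start of the same edge. By Step 1 of Appendix A.7, $|p-p'|\ge0.9\,s(p)$. The symmetric statement holds if $z'$ also lies in an added ball.

It follows that $|z-p|$ and $|z'-p'|$ are both at most $|p-p'|/9$, so $|z-z'|\ge|p-p'|/2$. The motions are therefore consistently assigned, and (A.11) gives (A.9) on $E_\delta^+$ with constant $C\epsilon$. Lemma A.5 and Proposition A.4 provide $\psi_\delta$ and $g_\delta\in\mathcal F_\beta$ with $g_\delta\circ\psi_\delta=F$ on $E_\delta^+$.

Along a sequence $\delta\to0$, the sets $E_\delta^+$ converge in Hausdorff distance to a compact set $E$. Along a further subsequence, $\psi_\delta$ and $g_\delta$ converge in $C^1(B_2)$ to $\psi$ and $g\in\mathcal F_\beta$. Then $g\circ\psi=F$ on $E$.

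The set $E$ is connected, since $E_\delta^+$ is connected by steps of length $C\delta$. It contains the two limiting blocks. By (4.3), $\psi$ acts on them as two different rigid motions, so it is not affine on $E$.

It remains to show that $E$ is the closure of its interior. Since $\beta<d$, we have $a_l\asymp a_{l+1}\asymp L_{l+1}$. Every cell of level $l+1$ contains an edge of length $10\delta a_l$. Hence, for $C\delta\le r\le c$, every vertex is within $Cr$ of a ball of radius $r$ contained in $E_\delta^+$. Any point of $E_\delta^+$ associated with an edge is within $Cr$ of a vertex or of such a ball. This property passes to the limit for every small $r$. Together with the solid limiting blocks, it shows that the interior of $E$ is dense in $E$.

Let $x$ be uniform on the interior of $E$, and put $x'=\psi(x)$. Then $x$ has a density and connected support $E$, and $F(x)=g(x')$. But $g^{-1}\circ F=\psi$ is not a rigid motion on $E$. ∎
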